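\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}

\title{\bf A Short Proof of the Extreme Value Limit for Forecast Instability Tests under Continuous Record Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Casini (2018) that two self-normalized statistics for forecast instability have an extreme value limit under the null hypothesis. Earlier proofs invoke the Koml\'os--Major--Tusn\'ady approximation and a limit theorem for extremes of Gaussian processes. We use neither. A Skorokhod embedding, restarted in each block, is accurate enough. The maximum of the resulting Gaussian process over a short interval has an explicit law, which gives the normalizing constants and also shows that adjacent intervals seldom both contain an exceedance. The proof covers overlapping and non-overlapping blocks of every admissible length, random volatility, misspecification, estimated parameters and all three forecasting schemes. It applies unchanged to H\"older continuous volatility and extends to general loss functions.
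\end{abstract}

\section{Introduction}

Since the work of Clements and Hendry (1998) and Giacomini and Rossi (2009), forecast failure has been understood as a discrepancy between the out-of-sample losses of a model and its earlier performance. A brief discrepancy is easily lost in a long average. Casini (2018) therefore proposed to compare average losses over short adjacent blocks and to reject stability when the largest standardized difference is too large. His main result, Theorem 3.1, states that under quadratic loss this maximum has a Gumbel limit as the sampling interval shrinks, whether or not the blocks overlap. The critical values of the tests rest on that theorem.

The existing proof follows a route taken in nonparametric change-point analysis by Wu and Zhao (2007) and by Bibinger, Jirak and Vetter (2017). The latter authors obtained the same limits for ratios of local realized variances, and theirs is the closest earlier result. The route has three stages. First, a chain of intermediate statistics connects the test statistic to a function of independent variables. Second, the partial sums of these variables are replaced by a Wiener process through the theorems of Koml\'os, Major and Tusn\'ady (1975, 1976). Third, the limit is read off from Lemmas 1 and 2 of Wu and Zhao (2007), which in the overlapping case depend on the extreme value theory of Pickands (1969) and Bickel and Rosenblatt (1973) [see D\k{e}bicki, Hashorva and Rolski (2026) for a current account]. Casini's proof takes eleven lemmas in addition to these imported results. Related statistics are treated along similar lines [cf.\ Eichinger and Kirch (2018) and Bibinger and Madensoy (2019)].

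This paper replaces each stage by an elementary argument. For the first, we bound the effects of estimation, drift and discretization on each single forecast error. The bound is uniform, so it passes through every average and maximum, and no intermediate statistics or localization are needed. For the second, we note that each block average involves only $n$ consecutive observations. The Skorokhod embedding can thus be restarted every $n$ observations, and its errors do not accumulate. For the third, let $Z$ be the Gaussian process that results. The reflection principle gives
\begin{equation}\label{eq:law}
\max_{0\le t\le s}Z_t\overset{d}{=}\sqrt{1-3s/4}\;\xi+\sqrt{3s/4}\;\chi_3,\qquad 0<s\le1,
\end{equation}
where $\xi$ is standard normal and $\chi_3$ is an independent chi variable with three degrees of freedom. The upper tail of this law is asymptotically \emph{linear in $s$}. By inclusion--exclusion, exceedances in both halves of $[0,1]$ are then negligible. Hence we can count exceedances over intervals of the fixed length $1/2$, with no need for Pickands' constant or for a double sum over shrinking intervals. The whole proof consists of four short lemmas based on four textbook facts.

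The ingredients have a long history. Exact laws of the maximum for processes with a piecewise linear covariance go back to Slepian (1961) [see also Shepp and Slepian (1976) and Pitman and Tang (2015)]. Identity \eqref{eq:law} is a form of that calculation, written with the variable that appears in the $2M-X$ theorem of Pitman (1975). Noonan and Zhigljavsky (2018) used such formulas to approximate crossing probabilities over long horizons and noted their agreement with Pickands' asymptotics. The counting lemma is due to Watson (1954). Bounding a joint exceedance by an exceedance of the sum is a step of the double-sum method, and coupling block by block is a familiar device in strong approximation [cf.\ Cs\"org\H{o} and R\'ev\'esz (1981)]. Our contribution is to show that these simple tools suffice for the full theorem.

Section \ref{sec:env} describes the model and the statistics. Section \ref{sec:theory} states the results and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

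\section{The Statistical Environment}\label{sec:env}

The setting is that of Casini (2018), with lighter indexing. Data are recorded at times $jh$, $j\le T$, over a fixed span $N=Th$, and limits refer to $T\to\infty$ unless stated otherwise. We write $\Delta_hU_j\triangleq U_{jh}-U_{(j-1)h}$ for increments, $\|\cdot\|$ for the Euclidean norm and $\Rightarrow$ for weak convergence.

\subsection{The Forecasting Problem}

The forecast horizon $\tau\ge1$ is fixed. Forecasts of a scalar $Y$ from a $q$-vector $X$ are made at the origins $k=T_m,\ldots,T-\tau$, where $T_m/T$ tends to a limit in $(0,1)$. There are $T_n\triangleq T-T_m-\tau+1$ origins. At origin $k$ the forecaster has an estimate $\widehat\beta_k$ and an in-sample index set $J_k$. Under the fixed, recursive and rolling schemes, respectively, $J_k$ equals
\[
\{\tau+1,\ldots,T_m\},\qquad\{\tau+1,\ldots,k\},\qquad\{k-T_m+\tau+1,\ldots,k\}.
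\]
Given a loss function $g$, the normalized errors and their losses are
\[
\widetilde e_j(\beta)\triangleq h^{-1/2}(\Delta_hY_j-\beta'\Delta_hX_{j-\tau}),\qquad L_j(\beta)\triangleq g(\widetilde e_j(\beta)).
\]
The surprise loss at origin $k$ is
\[
SL_k\triangleq L_{k+\tau}(\widehat\beta_k)-\overline L_k,\qquad\text{where}\qquad\overline L_k\triangleq|J_k|^{-1}\sum_{j\in J_k}L_j(\widehat\beta_k).
\]

\subsection{The Continuous-Time Model}

Let $W_X$ and $W_e$ be Wiener processes, of dimensions $q$ and $1$, with respect to a filtration $\{\mathscr F_t\}$. For a constant $\vartheta\in[0,1/6)$ the data satisfy
\begin{align}
X_t&=x_0+\int_0^t\mu_{X,s}\,ds+\int_0^t\sigma_{X,s}\,dW_{X,s},\nonumber\\
\Delta_hY_j&=(\beta^*)'\Delta_hX_{j-\tau}+\mu_{e,jh}h^{1-\vartheta}+\int_{(j-1)h}^{jh}\sigma_{e,s}\,dW_{e,s}.\label{eq:Y}
\end{align}
The term in $\mu_e$ represents misspecification. Only its order of magnitude is used, so it may equally be written as $h^{-\vartheta}\int_{(j-1)h}^{jh}\mu_{e,s}\,ds$.

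\begin{assumption}\label{a:bdd}
The processes $\mu_X,\mu_e,\sigma_X,\sigma_e$ are progressively measurable, with paths that are a.s.\ bounded on $[0,N]$. There are constants $0<\sigma_-\le\sigma_+<\infty$ such that a.s.\ $\sigma_-\le\sigma_{e,t}\le\sigma_+$ on $[0,N]$.
\end{assumption}

\begin{assumption}\label{a:smooth}
For some $\kappa\in(0,1]$ and some a.s.\ finite random variable $K$, we have $|\sigma_{e,t}-\sigma_{e,s}|\le K|t-s|^\kappa$ for all $s,t\in[0,N]$.
\end{assumption}

The null hypothesis of stability enters through the constancy of $\beta^*$ and Assumption \ref{a:smooth}. The volatility may depend on the driving Wiener processes.

\subsection{The Test Statistics}

Let $n=n_T$ be the block length and $m\triangleq\lfloor T_n/n\rfloor$. For $0\le i\le T_n-n$ consider the block of origins $T_m+i\le k<T_m+i+n$. Over this block, let $B_i$ be the average of $SL_k$, let $\overline B_i$ be the average of $L_{k+\tau}(\widehat\beta_k)$, and let $D_i$ be the average of $(L_{k+\tau}(\widehat\beta_k)-\overline B_i)^2$. With $R_i\triangleq(B_{i+n}-B_i)/\overline B_{i+n}$, the non-overlapping and overlapping statistics for quadratic loss are
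\[
\mathrm B_{\max}\triangleq\max_{0\le b\le m-2}|R_{bn}|,\qquad\mathrm{MB}_{\max}\triangleq\max_{0\le i\le T_n-2n}|R_i|.
\]
The statistics $\mathrm G_{\max}$ and $\mathrm{MG}_{\max}$ for a general loss are obtained by replacing the denominator $\overline B_{i+n}$ with $\sqrt{D_{i+n}}$.

\section{Distribution Theory for the Test Statistics}\label{sec:theory}

We need a rate for the estimator and a restriction on the block length.

\begin{assumption}\label{a:beta}
$\max_{T_m\le k\le T-\tau}\|\widehat\beta_k-\beta^*\|=\OP(T^{-1/2})$.
\end{assumption}

\begin{condition}\label{cond}
For some $\epsilon>0$, $\;T^\epsilon/n+(nh)^\kappa\sqrt{n\log T}\to0$.
\end{condition}

Put $\gamma_m\triangleq(4\log m-2\log\log m)^{1/2}$ and let $\PP(\mathscr V\le v)=\exp(-\pi^{-1/2}e^{-v})$.

\subsection{Asymptotic Distribution under Quadratic Loss}

\begin{thm}\label{thm:quad}
Let $g(e)=ae^2$ with $a>0$, and let Assumptions \ref{a:bdd}, \ref{a:smooth}, \ref{a:beta} and Condition \ref{cond} hold. Under each of the three forecasting schemes,

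(i) $\sqrt{\log m}\,\bigl(2^{-1/2}n^{1/2}\,\mathrm B_{\max}-\gamma_m\bigr)\Rightarrow\mathscr V$;

(ii) $2^{-1/2}\sqrt{n\log m}\;\mathrm{MB}_{\max}-2\log m-\frac12\log\log m-\log3\Rightarrow\mathscr V$.
\end{thm}

The case $\kappa=1$, $\vartheta<1/8$ contains Theorem 3.1 of Casini (2018). His boundedness and Lipschitz assumptions are stated along stopping times that tend to infinity. On almost every path one of these times exceeds $N$, which gives our pathwise versions. His orthogonality condition and his Assumptions 3.1--3.5 are not needed. The case $\kappa<1$ gives the extension in his Theorem 5.1, whose proof he defers to a companion paper.

\subsection{Asymptotic Distribution under General Loss}

\begin{thm}\label{thm:gen}
Let $g$ be non-constant, with $|g(x)-g(y)|\le Ce^{C(|x|+|y|)}|x-y|$ for some $C$ and all $x,y$. Under the remaining assumptions of Theorem \ref{thm:quad},

(i) $\sqrt{\log m}\,\bigl(n^{1/2}\,\mathrm G_{\max}-\gamma_m\bigr)\Rightarrow\mathscr V$;

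(ii) $\sqrt{n\log m}\;\mathrm{MG}_{\max}-2\log m-\frac12\log\log m-\log3\Rightarrow\mathscr V$.
\end{thm}

\begin{rem}
This is the counterpart of Theorem 3.2 of Casini (2018), with two differences. First, a growth condition replaces his differentiability and moment conditions. It admits every non-constant loss with a bounded second derivative, as well as the Linex and absolute error losses. Second, his statement has an additional factor $2^{-1/2}$, which must be removed. Indeed, under quadratic loss \eqref{eq:red} and \eqref{eq:redG} below give $\mathrm G_{\max}=2^{-1/2}\mathrm B_{\max}+\oP((n\log T)^{-1/2})$, and likewise for overlapping blocks.
\end{rem}

\section{Conclusions}\label{sec:concl}

We have derived the null distribution of the self-normalized tests for forecast instability from martingale inequalities, the Skorokhod embedding and the reflection principle. Two features of the statistics make this possible. They are local, so a crude Gaussian approximation within each block is enough. They also weight the observations of a block equally, so the limiting covariance is exactly linear near the origin and the local maximum has an explicit law. We have not revisited Casini's results on tests with an estimated long-run variance or on local power.

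\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bibinger, M., M. Jirak and M. Vetter (2017): ``Nonparametric Change-Point Analysis of Volatility,'' \emph{Annals of Statistics}, 45, 1542--1578.
\item Bibinger, M. and M. Madensoy (2019): ``Change-Point Inference on Volatility in Noisy It\^o Semimartingales,'' \emph{Stochastic Processes and their Applications}, 129; arXiv:1711.08736.
\item Bickel, P. J. and M. Rosenblatt (1973): ``On Some Global Measures of the Deviations of Density Function Estimates,'' \emph{Annals of Statistics}, 1, 1071--1095.
\item Casini, A. (2018): ``Tests for Forecast Instability and Forecast Failure under a Continuous Record Asymptotic Framework,'' arXiv:1803.10883.
\item Clements, M. P. and D. F. Hendry (1998): \emph{Forecasting Economic Time Series}, Cambridge University Press.
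\item Cs\"org\H{o}, M. and P. R\'ev\'esz (1981): \emph{Strong Approximations in Probability and Statistics}, Academic Press.
\item D\k{e}bicki, K., E. Hashorva and T. Rolski (2026): ``Exact Asymptotics for Gaussian Extremes: Scalar Methods and Vector Extensions,'' arXiv:2612.45775.
\item Eichinger, B. and C. Kirch (2018): ``A MOSUM Procedure for the Estimation of Multiple Random Change Points,'' \emph{Bernoulli}, 24, 526--564.
\item Giacomini, R. and B. Rossi (2009): ``Detecting and Predicting Forecast Breakdowns,'' \emph{Review of Economic Studies}, 76, 669--705.
\item Hall, P. and C. C. Heyde (1980): \emph{Martingale Limit Theory and Its Application}, Academic Press.
\item Koml\'os, J., P. Major and G. Tusn\'ady (1975, 1976): ``An Approximation of Partial Sums of Independent RV's, and the Sample DF, I and II,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 32, 111--131, and 34, 33--58.
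\item Noonan, J. and A. Zhigljavsky (2018): ``Approximating Shepp's Constants for the Slepian Process,'' arXiv:1812.11101.
\item Pickands, J. (1969): ``Upcrossing Probabilities for Stationary Gaussian Processes,'' \emph{Transactions of the American Mathematical Society}, 145, 51--73.
\item Pitman, J. (1975): ``One-Dimensional Brownian Motion and the Three-Dimensional Bessel Process,'' \emph{Advances in Applied Probability}, 7, 511--526.
\item Pitman, J. and W. Tang (2015): ``The Slepian Zero Set, and Brownian Bridge Embedded in Brownian Motion by a Spacetime Shift,'' \emph{Electronic Journal of Probability}, 20, no.\ 61.
\item Revuz, D. and M. Yor (1999): \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer.
\item Shepp, L. A. and D. Slepian (1976): ``First-Passage Time for a Particular Stationary Periodic Gaussian Process,'' \emph{Journal of Applied Probability}, 13, 27--38.
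\item Skorokhod, A. V. (1965): \emph{Studies in the Theory of Random Processes}, Addison-Wesley.
\item Slepian, D. (1961): ``First Passage Time for a Particular Gaussian Process,'' \emph{Annals of Mathematical Statistics}, 32, 610--612.
\item Watson, G. S. (1954): ``Extreme Values in Samples from $m$-Dependent Stationary Stochastic Processes,'' \emph{Annals of Mathematical Statistics}, 25, 798--800.
\item Wu, W. B. and Z. Zhao (2007): ``Inference of Trends in Time Series,'' \emph{Journal of the Royal Statistical Society, Series B}, 69, 391--410.
\end{list}
\endgroup

\appendix
\section{Mathematical Proofs}

\subsection{Additional Notation and Standard Facts}

The standard normal density is $\varphi$. The letters $c,C,C_r$ denote positive constants that may change between occurrences. \emph{Every $\OP$ and $\oP$ term is uniform in its indices}: the bound holds for the maximum of the absolute values. Put
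\[
\sigma_j\triangleq\sigma_{e,(j-1)h},\qquad\xi_j\triangleq h^{-1/2}\Delta_hW_{e,j},\qquad\rho\triangleq(n\log T)^{-1/2}.
\]
The $\xi_j$ are i.i.d.\ standard normal, and an error $\oP(\rho)$ in a statistic does not affect its limit. Condition \ref{cond} gives, for large $T$,
\begin{equation}\label{eq:rates}
nh\le(nh)^\kappa=o(\rho),\qquad T^\epsilon\le n\le T^{2/3}.
\end{equation}
In particular $m\to\infty$.

The proof of Theorem \ref{thm:quad} uses the following four facts. See Revuz and Yor (1999, Chs.\ III--IV) for (F1) and (F4), Hall and Heyde (1980, Ch.\ 2) for (F2), and Skorokhod (1965, Ch.\ 7) for (F3).

\begin{itemize}
\item[(F1)] \emph{Exponential inequality.} A continuous local martingale with $M_0=0$ satisfies
\[
\PP\Bigl(\sup_{s\le t}|M_s|\ge y,\ \langle M\rangle_t\le u\Bigr)\le2e^{-y^2/(2u)},\qquad y,u>0.
\]
\item[(F2)] \emph{Burkholder's inequality.} If $r\ge2$ and $d_j$ are martingale differences, then
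\[
\EE\max_{l\le n}|d_1+\cdots+d_l|^r\le C_rn^{r/2}\max_{j\le n}\EE|d_j|^r.
\]
\item[(F3)] \emph{Skorokhod embedding.} Let $\eta$ have mean zero, variance one and all moments. On some probability space there are a Wiener process $\BB$ and times $0=\theta_0\le\theta_1\le\cdots$ such that the $\BB(\theta_l)-\BB(\theta_{l-1})$ are i.i.d.\ copies of $\eta$, and the $\theta_l-\theta_{l-1}$ are i.i.d.\ with mean one and all moments.
\item[(F4)] \emph{Reflection principle.} For a Wiener process, $(\max_{t\le1}\BB(t),\BB(1))$ has density $2(2y-w)\varphi(2y-w)$ on $y\ge\max(0,w)$.
\end{itemize}
Applying (F1) on each interval $[ju,(j+2)u]$ gives, for $0<u\le l$,
\begin{equation}\label{eq:osc}
\PP\Bigl(\sup_{s,t\in[0,l],\,|s-t|\le u}|\BB(s)-\BB(t)|>y\Bigr)\le4(l/u)\,e^{-y^2/(16u)}.
\end{equation}

\subsection{Preliminary Lemmas}

\begin{lem}\label{lem:couple}
Let $S(t)$ be the sum of the first $\lfloor t\rfloor$ of a sequence of i.i.d.\ variables with mean zero, variance one and all moments. For each $T$, one can realize $S$ together with a Wiener process $\BB$ so that
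\[
\sup_{0\le t\le T_n-n}\bigl|S(t+n)-S(t)-\BB(t+n)+\BB(t)\bigr|=\OP(n^{1/3}).
\]
\end{lem}

\begin{proof}
Consider one block, and write $S(s)=\BB(\theta_{\lfloor s\rfloor})$ for $0\le s\le n$ by (F3). By (F2) and Markov's inequality, $\sup_{s\le n}|\theta_{\lfloor s\rfloor}-s|\le n^{3/5}$ except with probability $C_rn^{-r/10}$. Then \eqref{eq:osc}, with $l=2n$, $u=n^{3/5}$ and $y=n^{1/3}$, yields for every $r\ge2$
\begin{equation}\label{eq:oneblock}
\PP\Bigl(\sup_{s\le n}|S(s)-\BB(s)|>n^{1/3}\Bigr)\le C_rn^{-r/10}.
\end{equation}
Now join end to end $m+1$ independent copies of the pair $(S,\BB)$ restricted to $[0,n]$. The result is a random walk with the required law together with a Wiener process. Since $n\ge T^\epsilon$ and $r$ is arbitrary, with probability tending to one every copy has error at most $n^{1/3}$. An increment of $S-\BB$ over $[t,t+n]$ is a signed sum of three such errors.
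\end{proof}

\begin{lem}[Watson, 1954]\label{lem:watson}
Fix $d\ge1$. For each $T$, let $A_0,A_1,\ldots$ be a stationary sequence of events of probability $p$ such that $A_j$ is independent of $\sigma(A_i:i<j-d)$. Suppose that $M\to\infty$, $Mp\to\lambda\in(0,\infty)$ and $\PP(A_0\cap A_j)=o(p)$ for $1\le j\le d$. Then the probability that none of $A_0,\ldots,A_{M-1}$ occurs tends to $e^{-\lambda}$.
\end{lem}

\begin{proof}
Let $Q_j$ be the probability that no $A_i$ with $0\le i<j$ occurs, so that $Q_j=1$ for $j\le0$. Then $Q_j-Q_{j+1}$ is the probability that $A_j$ occurs and no earlier event does. Dropping the constraints with $j-d\le i<j$ changes this probability by $o(p)$ and turns it into $pQ_{j-d}$. Since $0\le Q_{j-d}-Q_j\le dp$, we get $Q_{j+1}=(1-p)Q_j+o(p)$ uniformly in $j$. Hence $Q_M=(1-p)^M+o(Mp)\to e^{-\lambda}$.
\end{proof}

For a Wiener process $W$, define
\begin{equation}\label{eq:Z}
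Z_t\triangleq\frac{W(t+2)-2W(t+1)+W(t)}{\sqrt2},\qquad t\ge0.
\end{equation}
This Gaussian process is stationary. Its covariance $\Gamma(t)$ equals $1-3|t|/2$ for $|t|\le1$, equals $|t|/2-1$ for $1\le|t|\le2$, and vanishes otherwise. Let $F_x$ be the event that there exist $s,t\in[0,3]$ with $|Z_s|>x$ and $|Z_t|>x$ for which either $|s-t|\ge1/2$ or $Z_sZ_t<0$.

\begin{lem}\label{lem:gauss}
As $x\to\infty$, we have (i) $\PP(F_x)=o(\varphi(x)/x)$, and (ii) for each $s\in(0,1]$,
\[
\PP\Bigl(\max_{t\le s}|Z_t|>x\Bigr)\sim3s\,x\varphi(x).
\]
\end{lem}

\begin{proof}
(i) On $F_x$ we have $\delta Z_s+\delta'Z_t>2x$ for some signs $\delta,\delta'$ and times $s,t$ such that $|s-t|\ge1/2$ or $\delta\ne\delta'$. For fixed signs and times of this kind, the variance of the sum is $2+2\delta\delta'\Gamma(s-t)\le3$. Round $s$ and $t$ down to multiples of $1/(2\lceil x^3\rceil)$, which preserves the inequality $|s-t|\ge1/2$. By \eqref{eq:osc}, except with probability $Cx^3e^{-cx^3}$, rounding changes no value of $Z$ on $[0,3]$ by more than one. A union bound over pairs of grid points gives
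\[
\PP(F_x)\le Cx^3e^{-cx^3}+Cx^6e^{-(2x-2)^2/6}=o(\varphi(x)/x).
\]

(ii) Put $a=3s/4$, $H=(Z_0+Z_s)/2$ and $V_t=Z_t-Z_0$. For $t,u\in[0,s]$ the formula for $\Gamma$ gives
\[
\mathrm{Cov}(V_t,V_u)=3\min(t,u),\qquad\mathrm{Cov}(H,Z_t)=1-a.
\]
Thus $V/\sqrt3$ is a Wiener process on $[0,s]$, and $H$ is independent of it with variance $1-a$. Moreover,
\[
\max_{t\le s}Z_t=H+\tfrac12\Bigl(2\max_{t\le s}V_t-V_s\Bigr).
\]
Substitute $z=2y-w$ in (F4) and integrate over $0\le y\le z$. This shows that the term in parentheses, divided by $\sqrt{3s}$, has the $\chi_3$ density $2z^2\varphi(z)$ on $z>0$. We have proved \eqref{eq:law}.

Let $\xi,\zeta$ be independent standard normal variables, $U=\sqrt{1-a}\,\xi+\sqrt a\,\zeta$ and $\zeta_+=\max(\zeta,0)$. By \eqref{eq:law} and the form of the $\chi_3$ density,
\[
\PP\Bigl(\max_{t\le s}Z_t>x\Bigr)=2\,\EE\bigl[\zeta_+^2\mathbf 1\{U>x\}\bigr]\sim2ax^2\,\PP(U>x)\sim\tfrac32s\,x\varphi(x).
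\]
The first equivalence holds because $U$ is standard normal and independent of $\zeta-\sqrt a\,U$, so that $\zeta/x\to\sqrt a$ in mean square conditionally on $U>x$. The same estimate applies to $-Z$. If both $Z$ and $-Z$ exceed $x$ on $[0,s]$, then $F_x$ occurs, so (i) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quad}}

The constant in the loss cancels from $R_i$, so take $g(e)=e^2$. Let $\eta_j\triangleq(\xi_j^2-1)/\sqrt2$. A \emph{window} is a set of $n$ consecutive indices in $\{1,\ldots,T\}$. Write $\overline\eta_i$ for the average of $\eta_j$ over the window $I_i$ that starts at $T_m+\tau+i$.

\begin{lem}\label{lem:red}
Uniformly in $0\le i\le T_n-2n$,
\begin{equation}\label{eq:red}
R_i=\sqrt2\,(\overline\eta_{i+n}-\overline\eta_i)+\oP(\rho).
\end{equation}
\end{lem}

\begin{proof}
\emph{Single losses.} By \eqref{eq:Y},
\[
\widetilde e_j(\widehat\beta_k)-\sigma_j\xi_j=h^{-1/2}\!\int_{(j-1)h}^{jh}\!(\sigma_{e,s}-\sigma_j)\,dW_{e,s}+\mu_{e,jh}h^{1/2-\vartheta}-(\widehat\beta_k-\beta^*)'h^{-1/2}\Delta_hX_{j-\tau}.
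\]
By (F1) and a union bound, $T$ stochastic integrals whose quadratic variations are uniformly $\OP(u)$ are themselves uniformly $\OP(\sqrt{u\log T})$. Therefore $\xi_j$ and $h^{-1/2}\Delta_hX_j$ are $\OP(\sqrt{\log T})$, and the right-hand side above is $\OP((h^\kappa+h^{1/2-\vartheta})\sqrt{\log T})$. By \eqref{eq:rates}, $h^\kappa/\rho=o(T^{-\epsilon\kappa})$ and $h^{1/2-\vartheta}/\rho=O(T^{\vartheta-1/6}\sqrt{\log T})$. Hence, for some $c>0$,
\begin{equation}\label{eq:err}
\widetilde e_j(\widehat\beta_k)=\sigma_j\xi_j+\OP(T^{-c}\rho).
\end{equation}
Squaring gives, uniformly in $j$ and $k$,
\begin{equation}\label{eq:loss}
L_j(\widehat\beta_k)=\ell_j+\oP(\rho),\qquad\text{where}\quad\ell_j\triangleq g(\sigma_j\xi_j).
\end{equation}

\emph{Window averages.} By (F2), the probability that the average of $\eta_j$ over some window exceeds $n^{-1/3}$ in absolute value is at most $C_rTn^{-r/6}$. This tends to zero for large $r$. Thus $\overline\eta_i=\OP(n^{-1/3})$, and all window sums of $\xi_j^2$ and of $|\ell_j|$ are $\OP(n)$.

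\emph{In-sample losses.} It follows that $\sum_{j\in J_k}\ell_j=\OP(T)$. In each scheme, $J_{k+n}$ arises from $J_k$ by adding at most one window and removing at most one. So the sum changes by $\OP(n)$, while $|J_k|\ge cT$ changes by at most $n$. By \eqref{eq:loss} and \eqref{eq:rates}, $\overline L_{k+n}-\overline L_k=\OP(n/T)+\oP(\rho)=\oP(\rho)$. Averaging over a block,
\begin{equation}\label{eq:insample}
B_{i+n}-B_i=\overline B_{i+n}-\overline B_i+\oP(\rho).
\end{equation}

\emph{The ratio.} Let $s_i\triangleq\sigma_{T_m+\tau+i}\ge\sigma_-$. For $j\in I_i\cup I_{i+n}$ we have $\sigma_j^2-s_i^2=\OP((nh)^\kappa)=\oP(\rho)$. Since window averages of $\xi_j^2$ are $\OP(1)$, \eqref{eq:loss} gives $\overline B_l=s_i^2(1+\sqrt2\,\overline\eta_l)+\oP(\rho)$ for $l\in\{i,i+n\}$. Consequently
\[
R_i=\frac{\sqrt2\,(\overline\eta_{i+n}-\overline\eta_i)+\oP(\rho)}{1+\OP(n^{-1/3})}=\sqrt2\,(\overline\eta_{i+n}-\overline\eta_i)+\OP(n^{-2/3})+\oP(\rho),
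\]
and $n^{-2/3}=o(\rho)$ because $n\ge T^\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
Let $S(t)=\sum_{1\le l\le t}\eta_{T_m+\tau-1+l}$. For every real $t\in[0,T_n/n-2]$, Lemma \ref{lem:red} says that
\[
\sqrt{n/2}\;R_{\lfloor nt\rfloor}=n^{-1/2}\{S(nt+2n)-2S(nt+n)+S(nt)\}+\oP(1/\sqrt{\log T}).
\]
The remainder may be dropped, after which only the law of $S$ matters. Realize $S$ as in Lemma \ref{lem:couple}, and define $Z$ by \eqref{eq:Z} with $W(t)=n^{-1/2}\BB(nt)$. The leading term is then $\sqrt2\,Z_t+\OP(n^{-1/6})$, and this error is also negligible. It therefore suffices to prove (i) and (ii) with $\sqrt{n/2}\,\mathrm B_{\max}$ and $\sqrt{n/2}\,\mathrm{MB}_{\max}$ replaced by
\[
\sqrt2\max_{b=0,\ldots,m-2}|Z_b|\qquad\text{and}\qquad\sqrt2\max_{0\le t\le T_n/n-2}|Z_t|,
\]
respectively. Fix $v\in\mathbb R$ and put $\lambda=\pi^{-1/2}e^{-v}$.

(i) Define $x$ by $\sqrt2\,x=\gamma_m+v/\sqrt{\log m}$. Then $x\sim\sqrt{2\log m}$ and
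\[
x^2/2=\log m-\tfrac12\log\log m+v+o(1).
\]
The events $A_j=\{|Z_j|>x\}$ have probability $p\sim2\varphi(x)/x\sim\lambda/m$. Each depends only on the increments of $W$ in $[j,j+2]$. Also $A_0\cap A_1\subset F_x$, which has probability $o(p)$ by Lemma \ref{lem:gauss}(i). Lemma \ref{lem:watson}, with $d=1$ and $M=m-1$, gives $\PP(\max_{b\le m-2}|Z_b|\le x)\to e^{-\lambda}$, as required.

(ii) Define $x$ by $\sqrt{2\log m}\;x=2\log m+\frac12\log\log m+\log3+v$. Then $x\sim\sqrt{2\log m}$ and
\[
x^2/2=\log m+\tfrac12\log\log m+\log3+v+o(1).
\]
Let $A_j$ be the event that $|Z|$ exceeds $x$ somewhere in $[j/2,(j+1)/2]$. It depends only on the increments of $W$ in $[j/2,(j+5)/2]$. Lemma \ref{lem:gauss}(ii), with $s=1/2$ and $s=1$, gives
\[
p=\PP(A_0)\sim\tfrac32x\varphi(x)\sim\lambda/(2m),\qquad\PP(A_0\cup A_1)\sim2p.
\]
Hence $\PP(A_0\cap A_1)=2p-\PP(A_0\cup A_1)=o(p)$. For $j=2,3,4$ we have $A_0\cap A_j\subset F_x$, which also has probability $o(p)$. So Lemma \ref{lem:watson} applies with $d=4$, both for $M=2m-4$ and for $M=2m-2$. Since $m-2\le T_n/n-2\le m-1$, it follows that $\PP(\max_{t\le T_n/n-2}|Z_t|\le x)\to e^{-\lambda}$.
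\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

We establish the counterparts of Lemmas \ref{lem:red} and \ref{lem:couple}. For $s\in[\sigma_-,\sigma_+]$, let $\alpha(s)$ and $\nu(s)$ be the mean and standard deviation of $g(s\xi_1)$. The map $s\mapsto g(s\xi_1)$ is Lipschitz in $L^2$, so $\alpha$ and $\nu$ are Lipschitz. As $g$ is continuous and non-constant, $\nu$ is positive and hence bounded away from zero. Redefine
\[
\eta_j\triangleq\frac{g(\sigma_j\xi_j)-\alpha(\sigma_j)}{\nu(\sigma_j)}.
\]
Since $\xi_j$ is independent of $\mathscr F_{(j-1)h}$, both $\eta_j$ and $\eta_j^2-1$ are martingale differences with bounded moments of every order. By (F2), as before, their window averages are $\OP(n^{-1/3})$.

\emph{Reduction.} Estimate \eqref{eq:err} does not involve the loss. Applying $g$ multiplies its error by at most $\exp(\OP(\sqrt{\log T}))=\oP(T^c)$, so \eqref{eq:loss} holds. Since $|\ell_j|\le C(1+\eta_j^2)$, window sums of $|\ell_j|$ are $\OP(n)$, and \eqref{eq:insample} follows as before. For $j\in I_i\cup I_{i+n}$, the Lipschitz property of $\alpha$ and $\nu$ gives
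\[
L_j(\widehat\beta_{j-\tau})=\alpha(s_i)+\nu(s_i)\eta_j+(1+|\eta_j|)\,\oP(\rho).
\]
The last term has root mean square $\oP(\rho)$ over each of the two windows. It therefore changes their sample means and standard deviations by $\oP(\rho)$. Thus $B_{i+n}-B_i=\nu(s_i)(\overline\eta_{i+n}-\overline\eta_i)+\oP(\rho)$ and $\sqrt{D_{i+n}}=\nu(s_i)+\OP(n^{-1/3})$, whence
\begin{equation}\label{eq:redG}
(B_{i+n}-B_i)/\sqrt{D_{i+n}}=\overline\eta_{i+n}-\overline\eta_i+\oP(\rho).
\end{equation}

\emph{Coupling.} The $\eta_j$ need not be independent, so we replace (F3) by the Dambis--Dubins--Schwarz theorem [Revuz and Yor (1999), Theorem V.1.6]. It states that a continuous local martingale with $M_0=0$ and $\langle M\rangle_\infty=\infty$ equals $\BB(\langle M\rangle)$, where $\BB$ is a Wiener process that is determined by $M$ and independent of the initial $\sigma$-field.

Define $S$ as before, and let $\mathscr G_t=\mathscr F_{(T_m+\tau-1+t)h}$ and $M_t=\EE[S(T_n)\mid\mathscr G_t]$ for $t\le T_n$. This martingale agrees with $S$ at the integers. It has continuous paths, because between integers it is given by a Gaussian convolution of $g$ evaluated at the running increment of $W_e$. Continue $M$ beyond $T_n$ by an independent Wiener process, so that the last block is complete. The increments $\langle M\rangle_l-\langle M\rangle_{l-1}$ have conditional mean one. By the Burkholder--Davis--Gundy and Doob inequalities, their $r$th moments are at most $C_r\EE|M_l-M_{l-1}|^{2r}$, hence bounded.

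For $b=0,\ldots,m$, run $M_{bn+s}-M_{bn}$ for $0\le s\le n$ and continue it by a fresh independent Wiener process. Let $\BB^b$ be the Wiener process associated with this martingale. We may take its initial $\sigma$-field to be generated by $\mathscr G_{bn}$ and the fresh processes of the earlier blocks. That $\sigma$-field determines $\BB^0,\ldots,\BB^{b-1}$, so the $\BB^b$ are independent. Moreover,
\[
M_{bn+l}-M_{bn}=\BB^b(\theta_l),\qquad\theta_l=\langle M\rangle_{bn+l}-\langle M\rangle_{bn},\qquad0\le l\le n,
\]
and (F2) applies to $\theta_l-l$. Hence \eqref{eq:oneblock} holds in each block with the same $C_r$. Joining the restrictions of the $\BB^b$ to $[0,n]$ gives the conclusion of Lemma \ref{lem:couple}.

The proof of Theorem \ref{thm:quad} now applies, with \eqref{eq:redG} in place of \eqref{eq:red}. \qed

\end{document}
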